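# The Cost of Searching over the Ridge Penalty in Anderson–Rubin Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge-regularized jackknife Anderson–Rubin (AR) tests fix the penalty before the outcome is examined. We ask how many effectively different tests lie on the ridge path, and what it costs to report the most significant one. We show that a multiplier bootstrap gives the supremum over the path exact asymptotic size, whether the number of instruments $K$ is fixed, diverges, or exceeds the sample size $n$. Under a mild balance condition, the cost of the search is determined by one explicit function $L\le 3+2\log\min(K,n)$ of the instrument spectrum. The supremum is bounded in probability under the null if $L$ is bounded, and equals $\sqrt{2\log L}+o_P(1)$ if $L$ diverges. In the second case, $\sqrt{2\log L}$ is also the detection boundary for all tests, and the bootstrap test attains it.

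## 1 Introduction

Ridge regularization makes weak-identification-robust inference possible with more instruments than observations (Carrasco and Tchuente, 2016; Dovì, Kock and Mavroeidis, 2024). Lim, Wang and Zhang (2024), henceforth LWZ, show that it also changes the null distribution of the jackknife AR statistic. Depending on the penalty $\lambda$, the limit can be normal, weighted chi-squared, or a sum of the two. Their bootstrap covers all three cases, provided that $\lambda$ is computed from the instruments and controls alone.

However, the most powerful penalty depends on the unknown first stage, so a researcher has good reason to try several. Each statistic is then valid on its own, but the most significant one need not be. A correction is not immediate, because one ridge path can pass through all three regimes and its dependence structure varies with the spectrum of the instruments.

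This paper gives the correction and determines its cost. First, we prove that the bootstrap is valid for the supremum over a continuum of penalties, with no condition on $K$ or on the regime. The main step is an anti-concentration inequality, which uses the fact that a jackknifed quadratic form is a harmonic function. Second, we show that the correlation function of every ridge path solves a second-order linear differential equation. This yields a clock in which the path decorrelates exponentially fast, with universal constants. The total time $L$ on this clock is the effective number of tests. Third, if $L\to\infty$, the supremum concentrates at $\sqrt{2\log L}$, and an uncorrected search rejects a true null with probability tending to one. Fourth, no test has a smaller detection boundary than $\sqrt{2\log L}$. Every penalty chosen in advance, including that of LWZ, has trivial power against some alternatives that the corrected search detects.

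**Relation to the literature:** Horowitz and Spokoiny (2001) maximize quadratic statistics over a grid of bandwidths, and Armstrong and Kolesár (2018) correct kernel estimators for bandwidth snooping. Li et al. (2020) and Zhao and Zhuang (2026) combine several ridge statistics. Koike (2019) approximates maxima of many quadratic forms by Gaussian maxima. In all these papers each statistic is asymptotically normal, which need not hold here. Hagrass, Sriperumbudur and Li (2024) use a Bonferroni correction over a grid of penalties, which is conservative.

Iterated-logarithm costs are classical for nested projections (Darling and Erdős, 1956; Fan, 1996) and for scales of smoothness classes (Spokoiny, 1996; Ingster and Suslina, 2003). To our knowledge, the cost has not been determined for an arbitrary ridge path.

Our proofs borrow the smooth maximum from Chernozhukov, Chetverikov and Kato (2013), randomized Lindeberg swapping from Deng and Zhang (2020), and Gaussian interpolation from Nourdin and Peccati (2012) and Koike (2019). The lower bound uses the mixture method of Ingster and Suslina (2003). The differential equation rests on the classical link between divided-difference kernels and the Schwarzian derivative (see Donoghue, 1974). Our anti-concentration inequality is a quadratic analogue of that of Nazarov (2003). See Choudhary and Kuchibhotla (2026) for a single quadratic form, and arXiv:2612.24214 for related geometric bounds on maxima of Gaussian norms.

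**Structure of the paper:** Section 2 defines the test, and Section 3 establishes its size. Section 4 counts the tests on the path. Section 5 studies power. Proofs are in the Appendix. We report no simulations.

**Notations:** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\circ$ for the entrywise product. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The vector $\operatorname{diag}A$ is the diagonal of $A$, and $\operatorname{Diag}(x)$ is the diagonal matrix built from $x$. Throughout, $g\sim N(0,I_n)$, and $c,C$ are positive constants that do not depend on $n$.

## 2 Setup and Testing Procedure

### 2.1 Setup

The model is
$$
\tilde Y=\tilde X\beta+W\Gamma+\tilde e,\qquad \tilde X=\tilde\Pi+\tilde v,
$$
with $\beta$ scalar. The controls $W\in\mathbb R^{n\times d_w}$, the instruments $\tilde Z\in\mathbb R^{n\times K}$ and $\tilde\Pi$ are nonrandom, and $W$ has full column rank. Let $P_W$ be the projection onto the columns of $W$. Put $M=I-P_W$, $N=n-d_w$ and $Z=M\tilde Z$.

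We test $\beta=\beta_0$. With $\Delta=\beta-\beta_0$, the restricted residual is
$$
\hat e=M(\tilde Y-\tilde X\beta_0)=\mu+Mu,\qquad \mu=\Delta M\tilde\Pi,\qquad u=\tilde e+\Delta\tilde v .
$$
Write $\sigma_i^2=\mathbb Eu_i^2$ and $\breve\sigma_i^2=\sigma_i^2+\mu_i^2$. Under the null, $\mu=0$ and $\breve\sigma=\sigma$.

### 2.2 Test Statistic

Let $h_n=\max_iP_{W,ii}<1/2$. By diagonal dominance, $\kappa=(M\circ M)^{-1}$ exists, and its absolute row sums are at most $\{(1-h_n)(1-2h_n)\}^{-1}$ (Varah, 1975). For symmetric $E=MEM$, define
$$
\mathcal J(E)=E-M\operatorname{Diag}(\kappa\operatorname{diag}E)M,
$$
as in Chao, Swanson and Woutersen (2023). The result has zero diagonal. The subtracted term is orthogonal to every zero-diagonal matrix $E'=ME'M$, so $\mathcal J$ is an orthogonal projection. Moreover, $\mathcal J(M)=0$, and $\|\mathcal J(E)\|_{op}\le C\|E\|_{op}$ when $h_n\to0$.

For $\lambda>0$, set
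$$
P_\lambda=Z(Z^\top Z+\lambda I)^{-1}Z^\top,\qquad B_\lambda=\mathcal J(P_\lambda),\qquad V_\lambda(x)=2\sum_{i,k}B_{\lambda,ik}^2x_i^2x_k^2 .
$$
Given a nonrandom set of penalties $\Lambda\subset(0,\infty)$, which may depend on $n$, our statistic is
$$
T=\sup_{\lambda\in\Lambda}T_\lambda,\qquad T_\lambda=\frac{\hat e^\top B_\lambda\hat e}{\sqrt{V_\lambda(\hat e)}} .
$$

### 2.3 Bootstrap Critical Value

Let $\eta$ be a vector of independent Rademacher signs, independent of the data $\mathcal D$. The same signs are used for all penalties:
$$
T^*=\sup_{\lambda\in\Lambda}\frac{(\eta\circ\hat e)^\top B_\lambda(\eta\circ\hat e)}{\sqrt{V_\lambda(\hat e)}} .
$$
We reject if $T>\hat c$, where $\hat c$ is the $(1-\alpha)$ quantile of $T^*$ given $\mathcal D$. The *fixed-penalty test* is the case in which $\Lambda$ is a single point.

**Remark 2.1.** Let $p=\operatorname{diag}P_\lambda$. The debiasing coefficients of LWZ form the vector $a=p-(M\circ M)p$, and $p+\kappa a=\kappa p$. Hence $\hat e^\top B_\lambda\hat e$ is their statistic, up to a nonrandom factor. Their bootstrap matrix $\Xi_\lambda$ satisfies $B_\lambda-\Xi_\lambda=\operatorname{Diag}(a)-M\operatorname{Diag}(\kappa a)M$, which is negligible under their assumptions. Without controls, the fixed-penalty test is exactly their test with Rademacher weights.

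## 3 Strong Approximation over the Ridge Path

Define
$$
p_n=\sup_{\lambda\in\Lambda}\max_i\frac{\sum_kB_{\lambda,ik}^2}{\|B_\lambda\|_F^2},\qquad
p_n'=\sup_{\lambda\in\Lambda}\max_i\frac{P_{\lambda,ii}^2}{\|B_\lambda\|_F^2}.
$$

**Assumption 1.**

1. The pairs $(\tilde e_i,\tilde v_i)$ are independent across $i$ and have mean zero.
2. For some $q>3$ and all $i$, we have $\mathbb E|u_i|^{2q}\le C$, $\sigma_i^2\ge c$ and $|\mu_i|\le C$.
3. $B_\lambda\ne0$ on $\Lambda$, and $p_n=O(n^{-\zeta})$ for some $\zeta>3/q$.
4. $(p_n'+h_n)\log^6n\to0$.

These conditions parallel those that LWZ impose at one penalty. We require them uniformly on $\Lambda$, with slightly faster rates. LWZ's tuning rule and moment condition correspond to $\zeta=1/2$ and $q>6$. The quantities $p_n$, $p_n'$ and $h_n$ depend only on the design, so they can guide the choice of $\Lambda$.

For a vector $\sigma$ of standard deviations, let
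$$
A_\lambda=\frac{\operatorname{Diag}(\sigma)B_\lambda\operatorname{Diag}(\sigma)}{\sqrt{V_\lambda(\sigma)}},\qquad
G(\sigma)=\sup_{\lambda\in\Lambda}g^\top A_\lambda g. \tag{3.1}
$$
Each $g^\top A_\lambda g$ has mean zero and variance one, but need not be close to normal.

**Theorem 3.1.** *Under Assumption 1,*
$$
\sup_{t\ge-1/2}\big|\mathbb P(T^*\le t\mid\mathcal D)-\mathbb P(G(\breve\sigma)\le t)\big|=o_P(1).
$$
*If the null also holds, then $\sup_{t\ge-1/2}|\mathbb P(T\le t)-\mathbb P(G(\sigma)\le t)|\to0$.*

**Theorem 3.2.** *Under Assumption 1 and the null, $\mathbb P(T>\hat c)\to\alpha$ for every $\alpha\in(0,1/5)$.*

We keep $\alpha\in(0,1/5)$ fixed from now on.

**Remark 3.1.** Let $\hat\lambda\in\Lambda$ be chosen from the data in any way, for example by cross-validating the first stage. Since $T_{\hat\lambda}\le T$, rejecting when $T_{\hat\lambda}>\hat c$ has asymptotic size at most $\alpha$.

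## 4 The Effective Number of Tests

Let $s_1\ge\dots\ge s_N\ge0$ be the eigenvalues of $ZZ^\top$ on the range of $M$, zeros included. We assume that they are not all equal, since otherwise $B_\lambda=0$. The eigenvalues of $P_\lambda$ on that range are $f_j=s_j/(s_j+\lambda)$. Let $\bar f$ be their average, and $\nu_k(\lambda)=N^{-1}\sum_j(f_j-\bar f)^k$. For $0<a\le b$, define
$$
v(\lambda)=\frac{\nu_4}{\nu_2}-\frac{\nu_3^2}{\nu_2^2}-\nu_2,\qquad
L(a,b)=6\int_a^bv(\lambda)\,\frac{d\lambda}{\lambda}. \tag{4.1}
$$
Because $\mathcal J(M)=0$, the statistic $T_\lambda$ depends on $P_\lambda$ only through the direction
$$
U_\lambda=\frac{P_\lambda-\bar fM}{\|P_\lambda-\bar fM\|_F}.
$$

**Theorem 4.1.** *For every design and all $0<a\le b$,*
$$
1-\tfrac12L(a,b)\le\langle U_a,U_b\rangle\le\exp\Big\{\tfrac32-\tfrac12L(a,b)\Big\}.
$$
*In addition, $\langle U_a,U_b\rangle>0$, $0\le v\le1/4$, and $L(a,b)\le3+2\log\operatorname{rank}(Z)$.*

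Thus penalties that are close on the clock (4.1) give nearly the same direction, and distant penalties give nearly orthogonal ones.

**Remark 4.1.** The clock measures the shape of the spectrum as well as its size. If $Z$ has orthonormal columns, then $L(a,b)=0$ however large $K$ is. Suppose instead that $s_j=j^{-\gamma}$ for $j\le K\le N$, with $\gamma>1/2$. Put $\lambda=k^{-\gamma}$, where $k\to\infty$ and $K/k\to\infty$. Then $N\bar f^2=o(k)$, and Riemann sums give $N\nu_l\sim kI_l$ for $l\ge2$, where $I_l=\int_0^\infty(1+x^\gamma)^{-l}dx$. Since $I_{l+1}/I_l=1-1/(\gamma l)$, we get $v\to(2\gamma-1)/(12\gamma^2)$. Consequently,
$$
L(s_K,s_1)\sim\Big(1-\frac1{2\gamma}\Big)\log K .
$$
The order $\log K$ in Theorem 4.1 is therefore attained.

To pass from $U_\lambda$ to the statistic, we need the jackknife to retain a fixed share of $U_\lambda$.

**Assumption 2.** $\Lambda=[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and $\|\mathcal J(U_\lambda)\|_F\ge c$ for all $\lambda\in\Lambda$.

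The inequality holds with $c=1$, for any $K$, if $P_{\lambda,ii}$ is proportional to $M_{ii}$. It also holds for all $\lambda$ and large $n$ if $h_n\to0$ and the unregularized projection $P_0$ has leverages at most $1-\delta$. Indeed, $P_{\lambda,ii}^2\le P_{0,ii}(P_\lambda^2)_{ii}$, so
$$
\|B_\lambda\|_F^2=\|P_\lambda\|_F^2-p^\top\kappa p\ge(\delta-o(1))\|P_\lambda\|_F^2 .
$$
From now on, $L=L(\underline\lambda,\overline\lambda)$.

**Theorem 4.2.** *Let Assumptions 1 and 2 and the null hold.*

1. *If $L$ is bounded, then $T=O_P(1)$ and $\hat c=O_P(1)$.*
2. *If $L\to\infty$, then $T=\sqrt{2\log L}+o_P(1)$ and $\hat c=\sqrt{2\log L}+o_P(1)$. Moreover, with probability tending to one, the fixed-penalty test rejects at some $\lambda\in\Lambda$.*

*The statements about $\hat c$ also hold under alternatives.*

The location $\sqrt{2\log L}$ does not depend on the pattern of heteroskedasticity. It does not by itself give a level-$\alpha$ test, so the bootstrap is still needed.

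**Remark 4.2.** Assumption 2 cannot be dropped from Theorem 4.2. Take no controls, standard normal errors, and $K=n=2k^2$. Divide the sample into $k$ strata of $k$ pairs. Let $ZZ^\top$ be block diagonal, where each pair in stratum $j$ has eigenvalue $n^{2j+2}$ on $(1,1)$ and $n^{2j}$ on $(1,-1)$.

At each $\lambda\in\Lambda=[n^3,n^{2k+1}]$, the within-pair entry of $B_\lambda$ is at least $1/5$ in some stratum. So $p_n,p_n'=O(n^{-1/2})$, and Assumption 1 holds. At $\lambda=n^{2j+1}$, that entry is $1/2-O(1/n)$ in stratum $j$, and its values in the other strata sum to $O(1/n)$. Up to $o_P(1)$, $G(\sigma)$ therefore dominates the maximum of $k$ independent standardized sums of $k$ products of normals. Cramér's moderate deviation theorem and Theorem 3.1 give $T\ge(1-o_P(1))\sqrt{\log n}$, far above $\sqrt{2\log(3+2\log n)}$. In this design, choosing $\lambda$ amounts to choosing a subsample. Theorem 3.2 still applies.

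## 5 Asymptotic Power

Define the signal-to-noise ratio at penalty $\lambda$, and its best value, by
$$
S_\lambda=\frac{\mu^\top B_\lambda\mu}{\omega_\lambda},\qquad
\omega_\lambda^2=V_\lambda(\breve\sigma)+4\sum_i\sigma_i^2(B_\lambda\mu)_i^2,\qquad
S=\sup_{\lambda\in\Lambda}S_\lambda .
$$
The numerator is the mean of $\hat e^\top B_\lambda\hat e$. The quantity $\omega_\lambda^2$ is its variance, with $V_\lambda(\sigma)$ replaced by the larger value $V_\lambda(\breve\sigma)$ that the bootstrap estimates. A researcher who knew the best penalty would have a consistent test whenever $S\to\infty$. Put $t_n=\sqrt{2\log(1+L)}$.

**Theorem 5.1.** *Under Assumptions 1 and 2, if $S-t_n\to\infty$, then $\mathbb P(T>\hat c)\to1$.*

So the search loses no consistency of this kind when $L$ is bounded. When $L$ diverges, the loss is unavoidable for every design.

**Theorem 5.2.** *Let Assumptions 1.3, 1.4 and 2 hold, with $L\to\infty$. Consider any tests based on $(\tilde Y,\tilde X)$ whose rejection probability is at most $\alpha+o(1)$ uniformly over null distributions with i.i.d. Gaussian errors. For every $c_n\to\infty$, there are alternatives satisfying Assumption 1, with $S\ge t_n-c_n$, against which their power is at most $\alpha+o(1)$.*

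**Theorem 5.3.** *Under the design conditions of Theorem 5.2, let $\lambda_0\in\Lambda$ be any nonrandom sequence. There are alternatives satisfying Assumption 1 along which the fixed-penalty test at $\lambda_0$ has power tending to $\alpha$, while $\mathbb P(T>\hat c)\to1$.*

**Remark 5.1.** Theorem 5.2 covers tests that learn the penalty from the first stage. It is a worst-case statement, and does not rule out gains from such tests under strong identification.

## References

Armstrong, T. and M. Kolesár (2018). A simple adjustment for bandwidth snooping. *Review of Economic Studies* 85.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Carrasco, M. and G. Tchuente (2016). Regularization based Anderson Rubin tests for many instruments. Working paper.

Chao, J., N. Swanson and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *Journal of Econometrics* 235.

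Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41.

Choudhary, A. and A. K. Kuchibhotla (2026). On the Lévy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441.

Darling, D. and P. Erdős (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23.

Deng, H. and C.-H. Zhang (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *Annals of Statistics* 48.

Donoghue, W. (1974). *Monotone Matrix Functions and Analytic Continuation*. Springer.

Dovì, M.-S., A. Kock and S. Mavroeidis (2024). A ridge-regularized jackknifed Anderson–Rubin test. *Journal of Business & Economic Statistics* 42.

Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *Journal of the American Statistical Association* 91.

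Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Hagrass, O., B. Sriperumbudur and B. Li (2024). Spectral regularized kernel two-sample tests. *Annals of Statistics* 52.

Horowitz, J. and V. Spokoiny (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* 69.

Ingster, Yu. and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

*Intrinsic Geometry for Gaussian Anti-Concentration, Bootstrap and Approximations* (2026). arXiv:2612.24214.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Annals of Statistics* 47.

Li, H., A. Aue, D. Paul, J. Peng and P. Wang (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Annals of Statistics* 48.

Lim, D., W. Wang and Y. Zhang (2024). A dimension-agnostic bootstrap Anderson–Rubin test for instrumental variable regressions. arXiv:2412.01603.

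Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.

Nourdin, I. and G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Varah, J. (1975). A lower bound for the smallest singular value of a matrix. *Linear Algebra and its Applications* 11.

Zhao, P. and D. Zhuang (2026). Cauchy-aggregated ridge tests for high-dimensional factor pricing models. arXiv:2610.06112.

# Appendix

The standard inequalities (I1)–(I5) used below are stated in Appendix G.

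## A Proof of Theorem 3.1

**Step 1: A polynomial net for every design.** The matrix $B_\lambda\prod_{s_j>0}(s_j+\lambda)$ is a polynomial in $\lambda$ of degree less than $n$. Its zeros split $(0,\infty)$ into at most $n$ intervals. Each entry of $B_\lambda/\|B_\lambda\|_F$ takes each value in $[-1,1]$, with at most two exceptions, at most $2n$ times. Its total variation over these intervals is therefore at most $4n$, and the curve has length at most $4n^3$.

Cut the curve into arcs of length at most $n^{-3}$, and choose one penalty from each arc that meets $\Lambda$. This gives an $n^{-3}$-net $b_1,\dots,b_J$ of $\{B_\lambda/\|B_\lambda\|_F:\lambda\in\Lambda\}$, with $J\le Cn^6$. Write
$$
w_{ji}=\sum_kb_{j,ik}^2,\qquad v_j(x)=\Big(2\sum_{i,k}b_{j,ik}^2x_i^2x_k^2\Big)^{1/2}.
$$
Then $\sum_iw_{ji}=1$ and $w_{ji}\le p_n$.

**Step 2: Truncation.** Fix $\delta\in(1/(2q),\zeta/6)$ and let $m=n^\delta$. Then $nm^{-2q}\to0$ and $m^6p_n=O(n^{-c})$.

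Let $C_0\ge\max_i\mathbb E|u_i|^{2q}$. Using independent randomization, enlarge $\{|u_i|>m\}$ to an event $\mathcal E_i$ of probability exactly $C_0m^{-2q}$. On $\mathcal E_i$, replace $u_i$ by $\mathbb E(u_i\mid\mathcal E_i)$, which is at most $m$ in absolute value by Jensen's inequality. The new errors are independent and centered, and satisfy the same moment bound. They all equal the old errors with probability tending to one.

The variances change by $O(m^{2-2q})=O(n^{-1/2})$. By Step 1 and (I2), $G(\breve\sigma)$ changes by $O_P(n^{-1/2}\log n)$, which is negligible by (A.5) below. We may thus assume $|u_i|\le m$. Put $x=\mu+u$, so that $\hat e=x-P_Wu$.

**Step 3: Controls and studentization.** The $k$th Doob martingale increment of $v_j(x)^2$ is
$$
4(x_k^2-\breve\sigma_k^2)\Big(\sum_{i<k}b_{j,ik}^2x_i^2+\sum_{i>k}b_{j,ik}^2\breve\sigma_i^2\Big).
$$
The last factor is at most $Cm^2w_{jk}$, and $\mathbb Ex_k^4\le C$. So the increments and the total conditional variance are both at most $Cm^4p_n$. By (I3) and a union bound, $\max_j|v_j(x)-v_j(\breve\sigma)|=O_P(n^{-c})$.

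Let $\|y\|_{(j)}=(\sum_iw_{ji}y_i^4)^{1/4}$. By the Cauchy–Schwarz inequality,
$$
\delta_j:=\Big\{\sum_{i,k}b_{j,ik}^2(\hat e_i\hat e_k-x_ix_k)^2\Big\}^{1/2}
\le2\|P_Wu\|_{(j)}\|x\|_{(j)}+\|P_Wu\|_{(j)}^2 .
$$
Both $\|P_Wu\|_{(j)}$ and $\|x\|_{(j)}$ are convex, $p_n^{1/4}$-Lipschitz functions of $u$. Their means are at most $C\sqrt{h_n}$ and $C$, respectively. By (I4),
$$
\max_j\delta_j=O_P(\sqrt{h_n}+n^{-c})=o_P(\log^{-3}n).
$$
We have $|v_j(\hat e)-v_j(x)|\le\sqrt2\delta_j$. Moving to the nearest net point changes numerators and denominators by $O(n^{-3}\|\hat e\|^2)=O_P(n^{-2})$. Hence
$$
\sup_{\lambda\in\Lambda}\big|V_\lambda(\hat e)/V_\lambda(\breve\sigma)-1\big|=o_P(\log^{-3}n). \tag{A.1}
$$
Set $E_j=b_j/v_j(\breve\sigma)$ and $H(y)=\max_jy^\top E_jy$. Applying (I2) conditionally on the data gives
$$
T^*=H(\eta\circ x)+o_P(\log^{-2}n). \tag{A.2}
$$
Under the null, $\hat e^\top B_\lambda\hat e=u^\top B_\lambda u$. Thus
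$$
|T-H(u)|\le o_P(\log^{-3}n)\,(1+|H(u)|). \tag{A.3}
$$

**Step 4: Swapping.** Let $\epsilon=\log^{-3}n$, $\gamma=\log^5n$, and
$$
F(y)=\gamma^{-1}\log\sum_je^{\gamma y^\top E_jy},\qquad \pi_j(y)=e^{\gamma(y^\top E_jy-F(y))}.
$$
For large $n$, $H\le F\le H+\epsilon$. Fix a smooth nonincreasing $\psi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Then $\varphi=\psi((F-t)/\epsilon)$ lies between $1\{H\le t-\epsilon\}$ and $1\{H\le t+\epsilon\}$. All bounds in this step are uniform in $t$.

Since $E_j$ has zero diagonal, $y^\top E_jy$ is affine in $y_i$, with slope $2(E_jy)_i$. Therefore
$$
|\partial_i^k\varphi(y)|\le C\gamma^k\sum_j\pi_j(y)|(E_jy)_i|^k,\qquad k=1,2,3 .
$$
Let $y^{i\to s}$ be $y$ with its $i$th coordinate replaced by $s$. Define $D_{ki}(y)=\sup_{|s|\le2m}|\partial_i^k\varphi(y^{i\to s})|$, which does not depend on $y_i$.

Call $y$ *regular* if $\|y\|_\infty\le2m$ and $|(E_jy)_i|\le m\sqrt{w_{ji}}\log n$ for all $i,j$. For regular $y$ and $|s|\le2m$, passing to $y^{i\to s}$ changes each exponent by at most $8\gamma m^2\sqrt{p_n}\log n=o(1)$. So each $\pi_j$ changes by a bounded factor, and
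$$
\sum_iD_{3i}(y)\le C(\gamma m\log n)^3\sqrt{p_n},\qquad
\sum_iD_{2i}(y)^2\le C(\gamma m\log n)^4p_n. \tag{A.4}
$$
Both bounds are $O(n^{-c})$.

Let $X=\eta\circ x$, or $X=u$ under the null, and let $Y=\breve\sigma\circ g$. For $\tau\in[0,1]$, let $y^\tau$ be independent of $(X,Y)$ and have independent coordinates. Its $i$th coordinate has the law of $X_i$ with probability $\tau$, and that of $Y_i$ otherwise. Then
$$
\frac d{d\tau}\mathbb E\varphi(y^\tau)=\sum_i\mathbb E\big[\varphi((y^\tau)^{i\to X_i})-\varphi((y^\tau)^{i\to Y_i})\big].
$$
By Hoeffding's sub-Gaussian inequality, $y^\tau$ is regular and $\|Y\|_\infty\le2m$ outside an event of probability $O(e^{-c\log^2n})$. That event contributes negligibly, because $|\partial_i^k\varphi(y^{i\to s})|\le C\gamma^k\|y\|^k$ for all $y$ and $s$.

Expand each term around $y_i=0$. The first two moments of $X_i$ and $Y_i$ agree, and their third absolute moments are bounded. So (A.4) gives
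$$
|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|=O(n^{-c}).
$$
By (I2), $H(Y)=O_P(\log n)$. The same then holds for $H(u)$ under the null, so (A.3) is $o_P(\log^{-2}n)$.

For the conditional statement, let $\bar\varphi(x)=\mathbb E_\eta\varphi(\eta\circ x)$. Averaging over $\eta_i$ removes the linear Taylor term, so
$$
|\bar\varphi(x)-\bar\varphi(x^{i\to0})|\le x_i^2\,\mathbb E_\eta D_{2i}(\eta\circ x).
$$
The two factors on the right are independent. By (I5) and (A.4),
$$
\operatorname{Var}\bar\varphi(x)\le C\sum_i\mathbb ED_{2i}(\eta\circ x)^2=O(n^{-c}).
$$
Hence $\bar\varphi(x)=\mathbb E\varphi(Y)+o_P(1)$.

**Step 5: Removing the smoothing.** Because $P_\lambda\succeq0$, we have $b_j\succeq-C\sqrt{p_n'}\,I$. Apply Lemma F.1 to the matrices $\operatorname{Diag}(\breve\sigma)E_j\operatorname{Diag}(\breve\sigma)$, with $\tau=200\log n$. Uniformly in $r>0$,
$$
\sup_{t\ge-0.6}\mathbb P(t\le H(Y)\le t+r)\le Cr\log^2n+o(1). \tag{A.5}
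$$
Also $G(\breve\sigma)=H(Y)+O_P(n^{-1})$. All approximation errors above, including $\epsilon$, are of smaller order than $\log^{-2}n$. Both conclusions therefore hold along every nonrandom sequence $t\ge-1/2$. This proves the unconditional claim.

For the conditional claim, use a finite grid on which the distribution function of $G(\breve\sigma)$ has arbitrarily small increments. Such a grid exists by (A.5), with a number of points that does not grow with $n$. Monotonicity gives uniformity in $t$. ∎

## B Proof of Theorem 3.2

Let $F_n$ be the distribution function of $G(\sigma)$. Cantelli's inequality, applied at any single penalty, gives $F_n(-1/2)\le4/5<1-\alpha$. By (A.5), for small $\delta>0$ there are $t_\pm\ge-1/2$ with $F_n(t_\pm)\to1-\alpha\pm\delta$.

By Theorem 3.1, $t_-\le\hat c\le t_+$ with probability tending to one, and $\mathbb P(T>t_\pm)\to\alpha\mp\delta$. Let $\delta\downarrow0$. ∎

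## C Proof of Theorem 4.1

**Step 1: The speed of the path.** We have $\lambda f_j'=f_j^2-f_j$. Differentiating a normalized vector projects its derivative off the vector itself. So $\lambda^2\|U_\lambda'\|_F^2$ is the residual variance from regressing $f_j^2$ on $(1,f_j)$, divided by $\nu_2$. That is,
$$
\lambda^2\|U_\lambda'\|_F^2=\frac{\nu_4-\nu_2^2-\nu_3^2/\nu_2}{\nu_2}=v(\lambda).
$$
One feasible residual is $(f_j-\frac12)(f_j-\bar f)$, and $|f_j-\frac12|\le\frac12$. Hence $0\le v\le1/4$.

**Step 2: The differential equation.** Let $m(\lambda)=N^{-1}\sum_j(s_j+\lambda)^{-1}$ and $\phi(\lambda)=1/m(\lambda)-\lambda$. Since $f_j=1-\lambda/(s_j+\lambda)$, the covariance of $f_j(a)$ and $f_j(b)$ over $j$ is
$$
ab\Big\{\frac{m(a)-m(b)}{b-a}-m(a)m(b)\Big\}=ab\,m(a)m(b)\,\frac{\phi(b)-\phi(a)}{b-a}.
$$
Letting $b\to a$ shows that $\phi'>0$. Fix $a$, and put $\rho(\lambda)=\langle U_a,U_\lambda\rangle$ and $z=(\phi')^{-1/2}$. Then
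$$
y(\lambda):=(\lambda-a)\rho(\lambda)=z(a)z(\lambda)\{\phi(\lambda)-\phi(a)\}.
$$
In particular, $\rho>0$. Because $2z'\phi'+z\phi''=0$, we obtain $y''=-\chi y$, where $\chi=-z''/z$ does not depend on $a$.

The initial values are $y(a)=0$ and $y'(a)=1$. So $\rho(a+\epsilon)=1-\chi(a)\epsilon^2/6+o(\epsilon^2)$. We also have $\rho(a+\epsilon)=1-\frac12\|U_{a+\epsilon}-U_a\|_F^2$. Comparing the two expressions gives
$$
\chi(\lambda)=3v(\lambda)/\lambda^2 .
$$

**Step 3: The two bounds.** The equation can be written $\{(\lambda-a)^2\rho'\}'=-(\lambda-a)^2\chi\rho$. Thus, for $\lambda>a$,
$$
-\rho'(\lambda)=\frac1{(\lambda-a)^2}\int_a^\lambda(x-a)^2\chi(x)\rho(x)\,dx .
$$
So $\rho$ is nonincreasing, and $\rho(\lambda)\le\rho(x)\le1$ inside the integral. Using each of these inequalities in turn and integrating over $[a,b]$,
$$
1-I\le\rho(b)\le e^{-I},\qquad I=3\int_a^b\frac{(x-a)(b-x)}{x(b-a)}\,v(x)\,\frac{dx}x .
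$$
The first fraction in the integrand lies between $1-a/x-x/b$ and $1$. Since $v\le1/4$, we get $\frac12L(a,b)-\frac32\le I\le\frac12L(a,b)$.

**Step 4: The rank bound.** Let $r=\min\{\operatorname{rank}(Z),N-1\}$. Let $E_k$ be the projection onto the first $k$ eigenvectors of $ZZ^\top$, minus $(k/N)M$. Then
$$
P_\lambda-\bar fM=\sum_{k\le r}(f_k-f_{k+1})E_k,
$$
with nonnegative coefficients. For $k\le l\le r$, the cosine between $E_k$ and $E_l$ is
$$
\sqrt{\frac{k(N-l)}{l(N-k)}}\ge\sqrt{\frac{N-r}{r(N-1)}}\ge\frac1r .
$$
By the triangle inequality, the same lower bound holds for nonnegative combinations. So $1/r\le\rho(b)\le e^{(3-L(a,b))/2}$, which gives $L(a,b)\le3+2\log r$. ∎

## D Proof of Theorem 4.2

We first study $G(\sigma)$ for any $\sigma$ whose entries are bounded above and away from zero. Index the path by $t=L(\underline\lambda,\lambda)\in[0,L]$, and write $\xi_t=g^\top A_tg$.

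By Lemma G.1(1) and (I2), $\|\xi_t-\xi_s\|_{\psi_1}\le C|t-s|^{1/2}$. Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) then bounds the $\psi_1$ norm of the oscillation of $\xi$ on an interval of length $\delta$ by
$$
C\int_0^{\sqrt\delta}\log(2+\delta/\epsilon^2)\,d\epsilon\le C\sqrt\delta .
$$
If $L$ is bounded, this gives $G(\sigma)=O_P(1)$. Now let $L\to\infty$, and put $\ell=\log L$.

*Upper bound.* Use a grid of spacing $\delta=\ell^{-4}$. The largest oscillation over its cells is $O_P(\sqrt\delta\log(L/\delta))=o_P(1)$. Fix $\epsilon>0$ and let $x=\sqrt{2\ell}+\epsilon$.

By Lemma G.1(1)–(2), at most $C\ell^8$ grid points have $\|A_t\|_{op}>\ell^{-2}$. At each of these, (I1) gives $\mathbb P(\xi_t>x)\le e^{-cx}$. At every other grid point it gives $\mathbb P(\xi_t>x)\le Ce^{-x^2/2}$, since $x^3\ell^{-2}\to0$. The sum of these probabilities is at most
$$
C\ell^8e^{-c\sqrt\ell}+C\ell^4e^{-\epsilon\sqrt{2\ell}}\to0 .
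$$

*Lower bound.* Take the $J$ penalties of Lemma G.1(3), so that $\sqrt{2\log J}=\sqrt{2\ell}+o(1)$. Let $F(y)=\gamma^{-1}\log\sum_ke^{\gamma y_k}$ with $\gamma=\ell^{3/2}$. This function is uniformly within $o(1)$ of $\max_ky_k$.

For smooth compactly supported $\psi$, the absolute second derivatives of $\psi(F-\sqrt{2\ell})$ sum to at most $C\gamma=o(\ell^2)$. By Lemma G.1(3), we may replace $(\xi_k)$ by independent standard normals. Their maximum is $\sqrt{2\log J}+o_P(1)$. Together with the upper bound, this proves $G(\sigma)=\sqrt{2\log L}+o_P(1)$.

*Conclusion.* Theorem 3.1 transfers these results to $T$ under the null, and to $\hat c$ under either hypothesis. For bounded $L$, note also that $T\ge T_{\underline\lambda}=O_P(1)$ and that $\hat c\ge-1/2$ by Cantelli's inequality.

At a single penalty, the bootstrap statistic has conditional mean zero and variance one. Every fixed-penalty critical value is therefore at most $\alpha^{-1/2}$. Since $T\to\infty$ in probability when $L\to\infty$, some fixed-penalty test rejects. ∎

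## E Proofs of Theorems 5.1–5.3

### Proof of Theorem 5.1

Passing to subsequences in Theorem 4.2 shows that $\hat c\le t_n+O_P(1)$. Choose $\lambda$ with $S_\lambda-t_n\to\infty$. By (A.1) and $t_n=O(\log n)$,
$$
\hat c\sqrt{V_\lambda(\hat e)}\le(t_n+O_P(1))\,\omega_\lambda .
$$
Chebyshev's inequality gives $\hat e^\top B_\lambda\hat e=(S_\lambda+O_P(1))\,\omega_\lambda$. Hence $T_\lambda>\hat c$ with probability tending to one. ∎

### A family of alternatives

Let $\ell=\log L$, so that $\ell=O(\log\log n)$. Take the penalties $\lambda_1,\dots,\lambda_J$ of Lemma G.1(3) for $\sigma=(1,\dots,1)$, and index matrices by $k$. Thus $A_k=B_k/(\sqrt2\|B_k\|_F)$.

For $0<\theta\le\ell$, put $a_k=\sqrt2\,\theta/\|B_k\|_F$. Under prior $k$, draw $\mu\sim N(0,a_kP_k)$. Let the $u_i$ be independent centered normals with
$$
\sigma_i^2=1-a_k(\kappa\operatorname{diag}P_k)_i=1+O(\theta\sqrt{p_n'}).
$$
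After integrating out $\mu$,
$$
\mu+Mu\sim N(0,\,M+a_kB_k)=N(0,\,M+2\theta A_k). \tag{E.1}
$$

The following bounds are uniform in $k$. Since $\bar f\le2\max_iP_{k,ii}$, Assumption 2 gives
$$
a_k\|P_k\|_{op}\le C\theta\big(\|U_k\|_{op}+\sqrt{p_n'}\big)\le C\theta\ell^{-3}.
$$
Let $A=MAM$ be symmetric, with zero diagonal and $\|A\|_F\le1$. Because $\mathcal J$ is an orthogonal projection, $\langle P_k,A\rangle=\langle B_k,A\rangle$. Computing means and variances yields
$$
\mu^\top A\mu=2\theta\langle A_k,A\rangle+O_P(\theta\ell^{-3}),\qquad \|A\mu\|^2=O_P(\theta\ell^{-3}). \tag{E.2}
$$
Also $\|\mu\|_\infty^2=O_P(\theta\sqrt{p_n'}\log n)=O_P(\theta\ell^{-3})$. Taking $A=A_k$ in (E.2), we obtain
$$
S_{\lambda_k}=\theta+O_P(\theta\ell^{-3}+\theta^2\ell^{-3})=\theta+o_P(1). \tag{E.3}
$$

We embed these distributions in the IV model as follows. Let $w\sim N(0,I_n)$ be independent of everything else, and let $\Gamma_0\in\mathbb R^{d_w}$. In both cases below, $\tilde v=u+w$.

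- *Alternative:* $\Delta=1$, $\tilde\Pi=\mu+W\Gamma_0$, $\Gamma=0$ and $\tilde e=-w$.
- *Null:* $\mu=0$, $\tilde\Pi=W\Gamma_0$, $\Gamma=\Gamma_0$ and $\tilde e=u\sim N(0,I_n)$.

In both cases $y=\tilde Y-\tilde X\beta_0$ equals $W\Gamma_0+\mu+u$, and $\tilde X=y+w$. So any test is a randomized function of $y$.

### Proof of Theorem 5.2

We may assume $c_n\le t_n$. Set $\theta=t_n-c_n/2$, and draw $k$ uniformly from $\{1,\dots,J\}$. Under both hypotheses, draw $W\Gamma_0\sim N(0,n^2P_W)$ independently. Replacing $u$ by $Mu$ then changes the law of $y$ by at most $\mathbb E\|u\|/n=o(1)$ in total variation. It thus suffices to compare the mixture of the laws (E.1) with $N(0,M)$.

Let $\mathcal L_k$ be the likelihood ratio of (E.1), evaluated at $Mg$, and let $\xi_k=g^\top A_kg$. An eigenvalue $a$ of $A_k$, with standard normal coordinate $z$, contributes to $\log\mathcal L_k$ the amount
$$
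\frac{\theta az^2}{1+2\theta a}-\frac12\log(1+2\theta a)
=\Big(\theta a-\frac{2\theta^2a^2}{1+2\theta a}\Big)(z^2-1)-\theta^2a^2+O(\theta^3|a|^3).
$$
Here $\sum a=0$, $\sum a^2=1/2$, $|a|\le C\ell^{-3}$ and $\theta^2\le C\ell$. Therefore (I2) gives
$$
\max_k\big|\log\mathcal L_k-\theta\xi_k+\theta^2/2\big|=o_P(1).
$$

Define $\mathcal R(y)=J^{-1}\sum_ke^{\theta y_k-\theta^2/2}$, and let $z_1,\dots,z_J$ be independent standard normals. We claim that $\mathcal R(z)\to1$ in probability. Truncate at $z_k\le b=\sqrt{2\log J}-1$. Since $b-\theta\to\infty$, the discarded part has mean $\mathbb P(z_1>b-\theta)\to0$. The retained part has variance at most
$$
\frac1{J\sqrt{2\pi}}\int_{-\infty}^be^{2\theta x-\theta^2-x^2/2}\,dx\le\frac{1+e^{b^2/2}}J\to0 .
$$
For the inequality, the exponent is at most $-x^2/2$ when $x<0$, and at most $b^2/2-(x-\theta)^2$ on $[0,b]$. This proves the claim.

For smooth compactly supported $\psi$, the absolute second derivatives of $\psi(\log\mathcal R)$ sum to at most $C\theta^2=o(\ell^2)$. By Lemma G.1(3), $\mathcal R(\xi)\to1$ in probability as well. Hence $J^{-1}\sum_k\mathcal L_k\to1$ in probability. This average is nonnegative with mean one, so it also converges in $L^1$.

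The average power of the test under the prior is therefore at most $\alpha+o(1)$. By (E.3), a drawn alternative satisfies Assumption 1 and $S\ge t_n-c_n$ with prior probability tending to one. At least one such alternative has power at most $\alpha+o(1)$. ∎

### Proof of Theorem 5.3

Let $A_0=B_{\lambda_0}/(\sqrt2\|B_{\lambda_0}\|_F)$. By Lemma G.1(2), some $k$ has $|\langle A_k,A_0\rangle|\le CJ^{-1/2}$. Use prior $k$ with $\theta=\ell$. By (E.2) and (E.3), we can fix a realization of $\mu$ such that
$$
S\ge\ell-1,\qquad \mu^\top A_0\mu\to0,\qquad \|A_0\mu\|\to0,\qquad \|\mu\|_\infty\to0 .
$$
Since $\ell-t_n\to\infty$, Theorem 5.1 gives $\mathbb P(T>\hat c)\to1$.

By these limits and (A.1), $T_{\lambda_0}$ differs by $o_P(1)$ from its value in the null model with errors $u$. Apply Theorem 3.1 with $\Lambda=\{\lambda_0\}$ to that null statistic, and to the bootstrap under the alternative. Because $\sigma_i$ and $\breve\sigma_i$ tend to one uniformly, both Gaussian approximations equal $g^\top A_0g+o_P(1)$. Lemma F.1, with $J=1$ and $\tau\to\infty$ slowly, shows that these $o_P(1)$ terms are negligible. The argument of Appendix B now gives rejection probability $\alpha+o(1)$. ∎

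## F An Anti-Concentration Inequality

**Lemma F.1.** *Let $A_1,\dots,A_J$ be symmetric matrices with $\operatorname{tr}A_j=0$, $2\|A_j\|_F^2=1$ and $A_j\succeq-I/\tau$, where $\tau\ge\sqrt2$. Let $H=\max_jg^\top A_jg$. There is a universal constant $C$ such that, for $t\ge-0.6$ and $r>0$,*
$$
\mathbb P(t\le H\le t+r)\le Cr\tau\log(2J)+Je^{-\tau/20}.
$$

*Proof.* Discard repeated matrices. The maximizer $j^*$ is then almost surely unique, and $H$ has no atoms.

Let $F=\gamma^{-1}\log\sum_je^{\gamma g^\top A_jg}$ and $\pi_j=e^{\gamma(g^\top A_jg-F)}$. Since the traces vanish,
$$
\operatorname{tr}\nabla^2F=\gamma\Big(\sum_j\pi_j\|2A_jg\|^2-\|\nabla F\|^2\Big)\ge0,\qquad g^\top\nabla F\le2H .
$$
With $\Psi(s)=\min\{(s-t)_+,r\}$, Gaussian integration by parts gives
$$
\mathbb E\big[\Psi'(F)\|\nabla F\|^2\big]
=\mathbb E\big[\Psi(F)(g^\top\nabla F-\operatorname{tr}\nabla^2F)\big]\le2r\,\mathbb EH_+ .
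$$
Let $\gamma\to\infty$. Fatou's lemma and (I2) yield
$$
\mathbb E\big[1\{t\le H\le t+r\}\|A_{j^*}g\|^2\big]\le Cr\log(2J). \tag{F.1}
$$

It remains to show that the gradient is rarely small. There is a universal $C_1\ge1$ such that
$$
e^{-x}(1-2x+2C_1x^2)^{-1/2}\le e^{-\min(x^2,|x|)}\qquad\text{for all }x\ge-1 .
$$
For $|x|\le1$, this follows from Taylor's theorem applied to $e^{2x^2-2x}$. For $x\ge1$, the term in parentheses is at least one.

Apply this with $x=\tau a$ for each eigenvalue $a$ of $A_j$. Since $|a|\le1/\sqrt2$ and $\tau\ge\sqrt2$, we have $\min(x^2,|x|)\ge\sqrt2\,\tau a^2$. Multiplying over eigenvalues and using $\sum a=0$,
$$
\mathbb E\exp\big\{\tau g^\top A_jg-C_1\tau^2\|A_jg\|^2\big\}\le e^{-\tau/\sqrt2}.
$$
By Markov's inequality,
$$
\mathbb P\Big(g^\top A_jg\ge-0.6,\ \|A_jg\|^2\le\frac1{20C_1\tau}\Big)\le e^{(0.65-1/\sqrt2)\tau}\le e^{-\tau/20}.
$$
Take a union bound over $j$, and use (F.1) on the complement. ∎

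## G Additional Lemmas

We use the following standard inequalities. Items (I1), (I4) and (I5) are in Boucheron, Lugosi and Massart (2013). Item (I2) follows from Rudelson and Vershynin (2013), and (I3) from Freedman (1975).

- **(I1)** For symmetric $A$ and $x>0$, $\mathbb P(g^\top Ag-\operatorname{tr}A\ge x)\le\exp\{-x^2/(4\|A\|_F^2+4x\|A\|_{op})\}$.
- **(I2)** If $y$ is a standard Gaussian or Rademacher vector, the subexponential norm satisfies $\|y^\top Ay-\operatorname{tr}A\|_{\psi_1}\le C\|A\|_F$. Hence $\mathbb E\max_{j\le J}|y^\top A_jy-\operatorname{tr}A_j|\le C\log(2J)\max_j\|A_j\|_F$.
- **(I3)** A centered martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$.
- **(I4)** A convex, $l$-Lipschitz function of independent variables in $[-m,m]$ exceeds its mean by $x$ with probability at most $\exp\{-cx^2/(ml)^2\}$.
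- **(I5)** For independent $x_i$, $\operatorname{Var}f(x)\le\sum_i\mathbb E\{f(x)-f_i(x)\}^2$ whenever $f_i$ does not depend on $x_i$.

**Lemma G.1.** *Let Assumption 2 hold and $h_n\to0$. Define $A_\lambda$ by (3.1), with $c\le\sigma_i\le C$.*

1. *On $\Lambda$, we have $\|A_a-A_b\|_F^2\le CL(a,b)$ for $a\le b$, and $\|A_\lambda\|_{op}\le C\|U_\lambda\|_{op}$.*
2. *Let $\lambda_1<\lambda_2<\cdots$ in $\Lambda$ satisfy $L(\lambda_k,\lambda_{k+1})\ge\delta$, where $0<\delta\le1$. For every $\lambda\in\Lambda$,*
$$
\sum_k\|U_{\lambda_k}\|_{op}^2\le C/\delta,\qquad \sum_k\langle A_{\lambda_k},A_\lambda\rangle^2\le C/\delta .
$$
3. *Let $L\to\infty$ and $\ell=\log L$. There are $J\in[cL\ell^{-6},L+1]$ penalties as in part 2, with $\delta=1$ and $\|U_{\lambda_k}\|_{op}\le\ell^{-3}$, that have the following property. Put $\xi_k=g^\top A_{\lambda_k}g$ and let $z\sim N(0,I_J)$. For every smooth $\varphi$ with bounded first and second derivatives,*
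$$
|\mathbb E\varphi(\xi)-\mathbb E\varphi(z)|\le C\ell^{-2}\sup_y\sum_{k,l}|\partial_k\partial_l\varphi(y)| .
$$

*Proof.* (1) The map $\mathcal T(E)=\operatorname{Diag}(\sigma)\mathcal J(E)\operatorname{Diag}(\sigma)$ is bounded in both the Frobenius and the operator norm. We have
$$
A_\lambda=\frac{\mathcal T(U_\lambda)}{\sqrt2\,\|\mathcal T(U_\lambda)\|_F},\qquad \|\mathcal T(U_\lambda)\|_F\ge c .
$$
Theorem 4.1 gives $\|U_a-U_b\|_F^2\le L(a,b)$, and both claims follow.

(2) By Theorem 4.1, the Gram matrix of the $U_{\lambda_k}$ has absolute row sums at most $C/\delta$. Therefore
$$
\sum_k\langle U_{\lambda_k},E\rangle^2\le C\delta^{-1}\|E\|_F^2\qquad\text{for every }E .
$$
Taking $E=\mathcal T^*(A_\lambda)$, with $\mathcal T^*$ the adjoint of $\mathcal T$, gives the second bound. For every $\lambda$, the extreme eigenvalues of $U_\lambda$ are attained at the same two unit vectors, namely eigenvectors for $s_1$ and $s_N$. Taking $E$ to be the projection onto each of them gives the first bound.

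(3) Start from penalties at the integer clock times in $[0,L]$. By part 2, at most $C\ell^6$ of them have $\|U_\lambda\|_{op}>\ell^{-3}$, and we discard these. Each remaining $k$ has $|\langle A_k,A_l\rangle|>\ell^{-3}$ for at most $C\ell^6$ indices $l$. Greedy selection leaves $J\ge cL\ell^{-6}$ penalties with $|\langle A_k,A_l\rangle|\le\ell^{-3}$ for all $k\ne l$.

Since $\operatorname{tr}A_k=0$, integration by parts gives $\mathbb E[\xi_kf(g)]=\mathbb E[(A_kg)^\top\nabla f(g)]$. Take $z$ independent of $g$, and let $y_s=\sqrt s\,\xi+\sqrt{1-s}\,z$. Then
$$
\frac d{ds}\mathbb E\varphi(y_s)=\frac12\sum_{k,l}\mathbb E\Big[\partial_k\partial_l\varphi(y_s)\big(2g^\top A_kA_lg-1\{k=l\}\big)\Big].
$$
Each variable in parentheses has mean at most $2\ell^{-3}$ in absolute value. Also $\|A_kA_l\|_F\le\|A_k\|_{op}\le C\ell^{-3}$. By (I2), the expected maximum of their absolute values is at most $C\ell^{-3}\log(2J)\le C\ell^{-2}$. Integrating over $s\in[0,1]$ completes the proof. ∎
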